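# Modality Sub-Sampling Shrinks Cross-Modal Treatment Effects in Deep Multi-Modal Structural Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep multi-modal structural equations (DMSEs) estimate individual treatment effects from any subset of modalities. They are trained with a Gaussian product-of-experts posterior and an evidence lower bound (ELBO) averaged over subsets. This paper asks which effect the model reports when that training succeeds perfectly. We give an exact first-order answer for independent modalities that are weakly related to a discrete treatment and outcome. At the global optimum, effect heterogeneity that depends on one modality is recovered. Every interaction among a set of modalities is multiplied by the probability that a training subset contains that set. Under the published objective with three or more modalities, this factor is at most 2/7. The optimum is taken over all encoders, decoders and latent dimensions, and we also determine its ELBO gap to leading order. The shrinkage can be undone without retraining.

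## 1 Introduction

A central use of causal inference is to decide who benefits from an intervention. As a running example, consider a drug that helps only when a finding on a patient's scan coincides with a pattern in her wearable data. Neither modality alone shows who should be treated. Cases like this are a main reason to combine modalities.

Deshpande et al. [1] introduced DMSEs for such data. Because modalities are often missing, they train one model on many subsets at once, following Wu and Goodman [2]. They show that a DMSE gives the right individual effect if it represents the true distribution. They leave open whether their training objective favors that model.

We show that it does not, and we compute what it favors instead. When a modality is dropped during training, the encoder must fill in its part of the latent variable. An exact posterior would do so by comparing the observed treatment and outcome with the remaining modalities. In a product of experts, the expert for the treatment and outcome never sees those modalities. An interaction in the decoder therefore acts as noise on incomplete subsets, and the optimizer weakens it. The main work is to prove that no choice of networks escapes this, even with data-dependent variances and arbitrarily many latent coordinates.

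**Contributions.** (1) We show that a tight objective rules out synergy between modalities, for general data distributions. (2) In a weak-signal regime, we find the optimal ELBO gap and the effect heterogeneity reported by every near-optimal model. (3) We derive a correction that uses only the trained model's predictions.

## 2 Background

**Notation.** The modalities are $x=(x_1,\dots,x_m)$, the treatment is $t$ and the outcome is $y$. We treat $u=x_0=(t,y)$ as one more block. We write $[m]=\{1,\dots,m\}$, $N=\{0\}\cup[m]$ and $0M=\{0\}\cup M$. The target is
$$\mathrm{ITE}(x,M)=\mathbb E[y\mid x_M,\mathrm{do}(t=1)]-\mathbb E[y\mid x_M,\mathrm{do}(t=0)].$$
Operations on latent vectors are coordinatewise, and a sum without an index runs over latent coordinates.

**Deep Multi-Modal Structural Equations.** A DMSE draws $z$ from $\gamma=\mathcal N(0,I_p)$ and then draws $x_0,\dots,x_m$ independently given $z$. We call this joint law $Q$, and we write $Q_A$ for the law of $(x_A,z)$. The decoder of block 0 is $r(u|z)=Q(t|z)Q(y|z,t)$.

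**Products of Experts.** Each block has an expert with outputs $\eta_j(x_j)\in\mathbb R^p$ and $\lambda_j(x_j)\in[0,\infty)^p$. For $A\subseteq N$, let $\eta_A$ and $\lambda_A$ be their sums over $j\in A$. The approximate posterior is
$$q_A=\mathcal N\big(\mu_A,\operatorname{diag}(1-a_A)\big),\qquad \mu_A=\frac{\eta_A}{1+\lambda_A},\qquad a_A=\frac{\lambda_A}{1+\lambda_A}.$$
In particular $q_\emptyset=\gamma$. We allow any $p$, any measurable experts and any decoder kernels.

**The Sub-Sampled ELBO.** Under the data law $P$, the ELBO of a nonempty $M\subseteq[m]$ falls short of the true expected log-likelihood by
$$G_M=\mathrm{KL}(P_{0M}\,q_{0M}\,\|\,Q_{0M}).$$
Training minimizes the gap $G=\sum_{M\ne\emptyset}w_MG_M$, where the weights are positive and sum to one. We define
$$\pi_S=\sum_{M\supseteq S}w_M .$$
The objective of [1] adds the full set, the $m$ singletons and $s\ge1$ random nonempty subsets. We take these to be uniform, and we read each term as the ordinary ELBO of its subset, as in [2]. Then
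$$\pi_S=\frac{1+s\,2^{m-|S|}/(2^m-1)}{1+m+s}\qquad(|S|\ge2).\tag{1}$$

**Computing Causal Effects.** At test time the expert of block 0 is removed, and the model reports
$$\widehat{\mathrm{ITE}}(x,M)=\mathbb E_{q_M}F(z),\qquad F(z)=\mathbb E_Q[y|z,t=1]-\mathbb E_Q[y|z,t=0].$$

## 3 Causal Effects That Span Several Modalities

### 3.1 Task Definition

Our setting is modeled on Dataset E of [1], in which each modality measures its own latent attribute. Let $(\zeta_j,x_j)$, $j\in[m]$, be independent pairs in Polish spaces, where each $x_j$ has an atomless law $P_j$. The hidden confounder is $\zeta=(\zeta_1,\dots,\zeta_m)$. The treatment is binary, the outcome takes finitely many real values, and
$$P(u\mid\zeta,x)=\nu(u)+\kappa\,c_0(u,\zeta).$$
Here $\nu$ is a positive probability vector, and $c_0$ is bounded with $\sum_uc_0(u,\zeta)=0$ and $\mathbb Ec_0(u,\zeta)=0$. We study signal strengths $\kappa\to0$.

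Let $c(x)=\mathbb E[c_0(\cdot,\zeta)\mid x]$, a vector indexed by $u$. We measure such vectors by $\|v\|_\nu^2=\sum_uv(u)^2/\nu(u)$. The ANOVA decomposition [3] gives
$$c_M:=\mathbb E[c\mid x_M]=\sum_{\emptyset\ne S\subseteq M}c^S(x_S),$$
where $c^S$ has mean zero in each of its arguments separately.

For a positive law $\rho$ of $(t,y)$, put $\Phi(\rho)=\mathbb E_\rho[y|t=1]-\mathbb E_\rho[y|t=0]$. Let $\tau^S=\Phi'(\nu)c^S$. Adjusting for $\zeta$ gives the true effect:
$$\mathrm{ITE}(x,M)=\mathbb E[\Phi(\nu+\kappa c_0)\mid x_M]=\Phi(\nu)+\kappa\sum_{\emptyset\ne S\subseteq M}\tau^S(x_S)+O(\kappa^2).\tag{2}$$
To this order the effect is identified from the observed data. The generative family also contains the truth, because $\zeta$ can be written as a function of a Gaussian. Any error below therefore comes from the variational approximation.

## 4 Properties of the Sub-Sampled Objective

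**Tight Bounds Exclude Synergy.** Our first result does not use the assumptions of Section 3.

**Theorem 1.** *Let $m\ge2$ and let the data law be arbitrary. Suppose a DMSE has $G=0$ and $I(x_N;z)<\infty$. Then for all disjoint $A,A',D\subseteq N$,*
$$I(x_A;x_{A'}\mid x_D)\le I(x_A;x_{A'}).$$

**Proof.** Since $G=0$, the model has the data law as its marginal, and its posterior given $x_{0M}$ is $q_{0M}$. These posteriors have positive densities, so each block has a positive likelihood in $z$. Dividing the posterior for $\{0,i,j\}$ by the one for $\{0,i\}$ shows that the likelihood of $x_j$ is proportional to $\exp\sum(\eta_jz-\lambda_jz^2/2)$. The same then follows for block 0.

Thus every $q_A$ is exact, and $\mathcal I(A):=I(x_A;z)=\frac12\mathbb E\sum\log(1+\lambda_A)$. Conditional independence given $z$ yields
$$\begin{aligned}I(x_A;x_{A'}|x_D)&=\mathcal I(A\cup D)+\mathcal I(A'\cup D)-\mathcal I(A\cup A'\cup D)-\mathcal I(D)\\&=\tfrac12\mathbb E\sum\log\Big(1+\frac{\lambda_A\lambda_{A'}}{(1+\lambda_D)(1+\lambda_D+\lambda_A+\lambda_{A'})}\Big).\end{aligned}$$
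The last expression can only increase when $\lambda_D$ is replaced by 0. ∎

For example, let $x_1$ and $x_2$ measure independent Gaussian confounders whose sum drives a continuous treatment. Conditioning on $(t,y)$ then typically makes them dependent, so no DMSE of finite $I(x_N;z)$ is tight. The violation survives small changes of the loadings. It therefore also occurs with the three full-rank views used for identification in [1].

**The Effect Reported at the Optimum.** Theorem 1 allows the gap to vanish as $p$ grows, and it says nothing about the estimated effect. Our main result addresses both points.

**Theorem 2.** *In the setting of Section 3, let $m\ge3$. Let $G^*$ be the infimum of $G$ over all DMSEs of all latent dimensions. As $\kappa\to0$, the following hold.*

1. *The optimal gap is $G^*=\Gamma\kappa^2+o(\kappa^2)$, where*
$$\Gamma=\tfrac12\sum_{|S|\ge2}\pi_S(1-\pi_S)\,\mathbb E\|c^S\|_\nu^2 .$$
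2. *Take any DMSEs with $G\le G^*+o(\kappa^2)$, whose dimension may depend on $\kappa$. There are constants $\alpha_\kappa\to\Phi(\nu)$ such that, for every nonempty $M\subseteq[m]$,*
$$\widehat{\mathrm{ITE}}(x,M)=\alpha_\kappa+\kappa\sum_{j\in M}\tau^{\{j\}}(x_j)+\kappa\sum_{S\subseteq M,\ |S|\ge2}\pi_S\,\tau^S(x_S)+o_P(\kappa).\tag{3}$$

Comparing (3) with (2) shows that interactions are shrunk even when every modality is present at test time.

The proof is in the appendix. We first show that a gap of order $\kappa^2$ forces independent blocks to use almost disjoint latent coordinates. It follows that the expert of $(t,y)$ can absorb only an additive function of the modalities. All interactions must then pass through the shared decoder, which faces a weighted least-squares problem over subsets.

**Undoing the Shrinkage.** The factors $\pi_S$ are known, and the model makes a prediction for every subset. Set $\tilde\pi_S=\pi_S$ for $|S|\ge2$ and $\tilde\pi_S=1$ for $|S|=1$.

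**Corollary 3.** *For the models in Theorem 2(2), there are constants $\alpha'_\kappa$ such that*
$$\sum_{S\ne\emptyset}\frac1{\tilde\pi_S}\sum_{\emptyset\ne M\subseteq S}(-1)^{|S|-|M|}\,\widehat{\mathrm{ITE}}(x,M)=\alpha'_\kappa+\mathrm{ITE}(x,[m])+o_P(\kappa).$$

**Proof.** By (3) and Möbius inversion, the inner sum is $\kappa\tilde\pi_S\tau^S-(-1)^{|S|}\alpha_\kappa+o_P(\kappa)$. Now sum over $S$ and use (2). ∎

## 5 Examples

In both examples the $\zeta_j$ are uniform signs, and $x_j$ reveals $\zeta_j$.

**Parity.** Dataset E of [1] uses the parity of the attributes as its confounder. A weak-signal analogue has binary $y$ and
$$P(t,y|\zeta)=\tfrac14\big[1+2\kappa\chi(2t-1)y\big],\qquad\chi=\prod_j\zeta_j .$$
The true effect is $\kappa\chi+O(\kappa^2)$. An optimal DMSE reports $\alpha_\kappa+\pi_{[m]}\kappa\chi+o_P(\kappa)$. For $s=1$, equation (1) gives these retained fractions.

| Number of modalities | 3 | 5 | 10 | 20 |
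|---|---|---|---|---|
| Pairwise interaction | 0.257 | 0.180 | 0.104 | 0.057 |
| Parity of all modalities | 0.229 | 0.147 | 0.083 | 0.045 |

**Ranking Patients.** Suppose the heterogeneous part of the effect is $\kappa(\zeta_1+2\zeta_2\zeta_3)$. Compare a patient with $(\zeta_1,\zeta_2\zeta_3)=(-1,1)$ to one with $(1,-1)$. The first benefits more, by $2\kappa$ to first order. The estimated difference is $2\kappa(2\pi_{\{2,3\}}-1)$. Equation (1) gives $\pi_S\le2/7$ for all $m\ge3$ and all $s$, so the model ranks the two patients in the wrong order.

## 6 Related Work

**Multi-Modal Variational Autoencoders.** Wu and Goodman introduced the posterior and objective studied here [2], and later revisited the objective's validity as a bound [4]. Daunhawer et al. [5] prove an irreducible gap for mixture-based models, which reconstruct the modalities they drop. Their discrepancy is zero for the plain product of experts, and their theorem does not cover the sub-sampled ELBO. Hirt et al. [6] interpret subset ELBOs as distribution matching and propose more flexible encoders. For one modality, Dai and Wipf [7] show that Gaussian encoders can make the gap vanish. We know of no earlier sharp, dimension-free gap for the sub-sampled product of experts.

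**Dropout.** The closest result in form is that of Lengerich et al. [8], who show that input dropout shrinks ANOVA interactions according to their order. Our setting differs because the encoder knows which inputs are missing, and exact inference would cause no shrinkage. The conclusion also differs, since main effects are left intact.

**Deep Latent Variable Models.** Louizos et al. [9] introduced variational autoencoders for proxy adjustment, and Rissanen and Marttinen [10] identified several ways in which they fail. The failure found here occurs with a well-specified generative model, unlimited data and global optimization.

## 7 Discussion

**Scope.** Theorem 2 is a first-order statement about the population objective. It assumes independent modalities, finitely many outcomes and diagonal experts. We do not determine the optimum for strong signals. For restricted architectures, or for modalities with atoms, the lower bound in part 1 still holds, but it may not be attained.

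**Average Effects.** We do not determine $\alpha_\kappa$ to order $\kappa$. Our conclusions concern differences between individuals, so they do not conflict with the average-effect errors reported in [1].

## 8 Conclusion

Sub-sampling lets a DMSE handle missing modalities, but it also changes the effect that the model estimates. For weak signals and independent modalities, it multiplies each cross-modal interaction by a known factor. Added capacity does not remove this factor, and a linear combination of the model's subset predictions does.

## Appendix A: Quadratic Functions of Gaussians

No constant in these appendices depends on $p$. A *quadratic* is a polynomial of degree at most two. For a nonzero quadratic $H$ of any Gaussian vector, we use two inequalities with a universal constant $C$:

- **Anti-concentration** [11]: $\Pr(|H|\le\varepsilon\|H\|_{L^2})\le C\sqrt\varepsilon$.
- **Tail bound** [12, Chapter 6]: $\Pr(|H|>v\|H\|_{L^2})\le Ce^{-v/C}$.

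**Lemma 1.** *Given $n,R,\delta>0$, there are $C,\vartheta>0$ with the following property. Suppose quadratics $H_1,\dots,H_n$ satisfy $\|H_i\|_{L^2(\gamma)}\le R$ and $\gamma(|\sum_ie^{H_i}-1|\le\varepsilon)\ge\delta$. Then $\mathrm{Var}_\gamma H_i\le C\varepsilon^\vartheta$ for all $i$.*

**Proof.** We may assume $\varepsilon$ is small. The exponent $\vartheta$ may decrease from line to line.

Take independent $z,z'\sim\gamma$ and set $h_i(\phi)=H_i(z\cos\phi+z'\sin\phi)$. These are trigonometric polynomials of degree at most two. Put $f=\sum_ie^{h_i}-1$. By Markov's inequality, there is an event of probability at least $\delta/4$ on which the coefficients of the $h_i$ lie in a fixed compact set and $|f|\le\varepsilon$ on a fraction at least $\delta/2$ of $[0,2\pi]$. We work on this event.

Remez's inequality bounds a polynomial of degree $k$ on an interval by $(4/\delta')^k$ times its supremum on any subset of relative measure $\delta'$. The function $f$ is entire and uniformly bounded on each disc, so its Taylor polynomial of degree $k$ has error at most $C(\delta/16)^k$ on $[0,2\pi]$. Hence $\sup_{[0,2\pi]}|f|\le(8/\delta)^k\varepsilon+C2^{-k}$. Optimizing $k$ gives $\sup|f|\le C\varepsilon^\vartheta$.

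By Borel's theorem, exponentials of entire functions with nonconstant pairwise differences are linearly independent. All terms of $\sum_ie^{h_i}$ are positive, so $f\equiv0$ forces every $h_i$ to be constant.

Łojasiewicz's inequality says that, on a compact set, the distance to the zero set of a real-analytic function is at most a constant times a positive power of its absolute value. Apply it to $\int f^2d\phi$ as a function of the coefficients. This gives
$$|H_i(z)-H_i(z')|=|h_i(0)-h_i(\pi/2)|\le C\varepsilon^\vartheta$$
with probability at least $\delta/4$. Anti-concentration for the quadratic $H_i(z)-H_i(z')$ finishes the proof. ∎

## Appendix B: Models With a Small Gap

In Appendices B, C and E we fix a sequence $\kappa\to0$ and models with $G=O(\kappa^2)$.

Let $P^0=\nu\otimes P_1\otimes\dots\otimes P_m$, and let $\Pi_A=P^0_A\,q_A$ be the resulting law of $(x_A,z)$. Put $\ell_j=dq_{\{j\}}/d\gamma$. Then $dq_A/d\gamma=K_A^{-1}\prod_{j\in A}\ell_j$ for a normalizer $K_A(x_A)$. For $M\subseteq[m]$ we also have
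$$q_{0M}=\ell_0\,e^{-B_M}q_M,\qquad B_M(u,x_M)=\log\mathbb E_{q_M}\ell_0(z;u).$$

### B.1 Subsets That Are Never Trained

**Lemma 2.** *There is $\vartheta\in(0,\frac12]$ such that $\|\eta_0(u)\|_2+\|\lambda_0(u)\|_2=O(\kappa^\vartheta)$ for all $u$. Moreover $r(\cdot|z)\to\nu$ in $\gamma$-probability, and $\mathrm{TV}(\Pi_A,Q_A)=O(\kappa)$ for every $A\subseteq N$.*

**Proof.** Call two laws *close* if their Hellinger distance is $O(\kappa)$. Call a variable $X$ *negligible* if $\mathbb E\min(1,X^2)=O(\kappa^2)$. Close laws have the same negligible variables. The log-density of the absolutely continuous part of one with respect to the other is negligible. By assumption, $\Pi_{0M}$ and $Q_{0M}$ are close for $M\neq\emptyset$.

*Step 1: the form of $r$.* Let $e_j$ be the density of the absolutely continuous part of $Q(dx_j|z)$ with respect to $P^0_j$. Put $\varepsilon_j=\log(e_j/\ell_j)$. Under $\Pi_N$, the variable $\log K_{0M}+\sum_{j\in0M}\varepsilon_j$ is negligible for each $M\ne\emptyset$. Hence, for distinct $i,j\in[m]$, $\varepsilon_0-k_{ij}$ is negligible, where
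$$k_{ij}(u,x_i,x_j)=\log\frac{K_{\{0,i,j\}}}{K_{\{0,i\}}K_{\{0,j\}}}.$$
Let $x'$ be an independent copy of $x$, and suppress $u$. Consecutive terms of the list
$$k_{12}(x_1,x_2),\quad k_{13}(x_1,x_3),\quad k_{12}(x_1,x_2'),\quad k_{23}(x_2',x_3),\quad k_{12}(x_1',x_2')$$
differ negligibly. By Fubini's theorem we can fix $x'$ and obtain numbers $k(u)$ such that $\varepsilon_0-k(u)$ is negligible. For the quadratics $H_u=\log\nu(u)+k(u)+\log\ell_0(\cdot;u)$, this reads
$$\sum_u\int r(u|z)\min\{1,(\log r(u|z)-H_u)^2\}\,d\gamma=O(\kappa^2).\tag{4}$$

*Step 2: the expert of block 0 is weak.* Let $E_u=\{z:|\log r(u|z)-H_u|\le\sqrt\kappa\}$. By (4), outside a set of measure $O(\sqrt\kappa)$ we have $r(u|z)\le\sqrt\kappa$ whenever $z\notin E_u$. Outside that set,
$$\sum_{u:\,z\in E_u}e^{H_u(z)}=1+O(\sqrt\kappa).$$
Since $\int r(u|z)d\gamma=\nu(u)+O(\kappa)$, the set $E_u\cap\{r(u|z)\ge\nu(u)/2\}$ has measure bounded below. On it $H_u$ is bounded, so anti-concentration gives $\|H_u\|_{L^2}=O(1)$.

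For each $u$, some index set containing $u$ occurs in the displayed sum with probability bounded below. Lemma 1 therefore bounds $\mathrm{Var}_\gamma H_u=\|\eta_0(u)\|_2^2+\frac12\|\lambda_0(u)\|_2^2$ by a positive power of $\kappa$.

*Step 3: $r$ is bounded below.* Let $Z$ be the set where $|\log\ell_0(z;u)|\le\kappa^{\vartheta/2}$ for all $u$. The tail bound gives $\gamma(Z^c)=O(\kappa^2)$.

Fix $M\ne\emptyset$. Call $x_M$ *good* if $q_{0M}(Z|u,x_M)\ge\frac12$ for all $u$. By closeness, this fails with probability $O(\kappa^2)$. For good $x_M$, anti-concentration gives $\|\log\ell_0\|_{L^2(q_{0M})}=O(\kappa^{\vartheta/2})$. The tail bound then gives, uniformly,
$$e^{-B_M}=\mathbb E_{q_{0M}}\ell_0^{-1}=1+o(1),\qquad\mathbb E_{q_{0M}}\ell_0^{-2}=O(1).\tag{5}$$

Consider the event that $x_M$ is good, $z\in Z$ and $r(u|z)<\nu(u)/2$. Given this event, the value $u$ has probability at least $0.9\nu(u)$ under $\Pi_{0M}$ and at most $0.5\nu(u)$ under $Q_{0M}$. Square roots of probabilities differ by $O(\kappa)$ between close laws, so the event has probability $O(\kappa^2)$. Thus the set
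$$Z'=\{z\in Z:r(u|z)\ge\nu(u)/2\text{ for all }u\}$$
has $\gamma$-measure $1-O(\kappa^2)$.

On $Z'$ the function $\varepsilon_0$ is bounded. By (4), $k(u)$ is bounded and $\int_{Z'}(\varepsilon_0-k(u))^2d\gamma=O(\kappa^2)$. Cauchy–Schwarz gives $\int_{Z'}\ell_0\,d\gamma=1-O(\kappa)$. Integrating $r=\nu\ell_0e^{\varepsilon_0}$ over $Z'$ now gives $k(u)=O(\kappa)$. Hence $\int_{Z'}\varepsilon_0^2\,d\gamma=O(\kappa^2)$. This proves that $r\to\nu$, and it proves the claim for $A=\{0\}$.

*Step 4: subsets without block 0.* Fix $u$ and define a measure on $(x_M,z)$ by
$$\tilde\Pi=1_{\rm good}\,e^{-B_M}\,\Pi_M=1_{\rm good}\,\frac{\Pi_{0M}(u,\cdot)}{\nu(u)\ell_0}.$$
On $Z'$ it is within $O(\kappa)$ of $Q_{0M}(u,\cdot)/(\nu(u)\ell_0)=e^{\varepsilon_0}Q_M$ in total variation, and so within $O(\kappa)$ of $Q_M$. Off $Z'$ its mass is $O(\kappa)$, by (5) and Cauchy–Schwarz. So $\tilde\Pi$ is within $O(\kappa)$ of $Q_M$.

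Comparing $x_M$-marginals gives $\mathbb E|1_{\rm good}e^{-B_M}-1|=O(\kappa)$. Therefore $\tilde\Pi$ is also within $O(\kappa)$ of $\Pi_M$. ∎

### B.2 Independent Experts Barely Overlap

We work under $P^0$, and $\tilde O$ hides powers of $\log(1/\kappa)$. We use two classes of random variables.

- $X$ is *small* if $\mathbb E\min(1,|X|)=\tilde O(\kappa)$.
- $X$ is *centered* if there is $X'$ with $\sup|X'|=\tilde O(1)$, $\mathbb EX'=\tilde O(\kappa)$ and $\Pr(X\ne X')=\tilde O(\kappa)$.

Both classes are closed under linear combinations. Small variables are centered, and nonnegative centered variables are small. If $X$ is small, then $\kappa^\vartheta X=o_P(\kappa)$.

**Lemma 3.** *Let $D,D'\subseteq N$ be disjoint. Let $H$ be a quadratic in $z$ whose coefficients depend only on $x_{N\setminus D'}$. Suppose $\mathbb E_{q_D}H=0$, and $\mathrm{Var}_{q_D}H=\tilde O(1)$ outside an event of probability $\tilde O(\kappa)$. Then $\mathbb E_{q_{D\cup D'}}H$ is centered.*

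**Proof.** Set $H=0$ where the variance bound fails. The law of $(x_{N\setminus D'},z)$ changes by $O(\kappa)$ in total variation when $z\sim q_D$ is replaced by $z\sim q_{D\cup D'}$. Indeed, in both cases $(x_D,z)$ is within $O(\kappa)$ of $Q_D$ by Lemma 2, and the remaining blocks are independent of it.

Choose $T=\tilde O(1)$, $T\ge1$, with $\mathbb E_{q_D}[|H|1_{|H|>T}]\le\kappa$. Under the second law, $H$ clipped to $[-T,T]$ then has mean $\tilde O(\kappa)$. Likewise $\varphi=q_{D\cup D'}(|H|>T)$ has mean $O(\kappa)$.

When $\varphi\le\frac12$, anti-concentration gives $\|H\|_{L^2(q_{D\cup D'})}\le CT$. By the tail bound, clipping then changes the conditional mean by at most $CT(\varphi\log(1/\kappa)+\kappa)$. So we can take $X'=1_{\varphi\le1/2}\,\mathbb E_{q_{D\cup D'}}H$. ∎

For disjoint $A,A'\subseteq N$, write $(\mu,a)$, $(\mu',a')$ and $(\mu'',a'')$ for the parameters of $q_A$, $q_{A'}$ and $q_{A\cup A'}$. Put $\Delta=\mu''-\mu-\mu'$ and $n=a+a'-a''$. Direct computation gives
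$$\mu''=\frac{(1-a')\mu+(1-a)\mu'}{1-aa'},\qquad n=\frac{aa'(2-a-a')}{1-aa'}.$$
It follows that
$$aa'\le n\le2aa',\qquad|\mu''|\le|\mu|+|\mu'|,\qquad|\Delta|\le a'|\mu|+a|\mu'|.\tag{6}$$

**Lemma 4.** *For deterministic $g$ with $\|g\|_2\le1$, the variables*
$$\sum|g|\big(aa'+\Delta^2+a'\mu^2+a'|\mu|+|\mu'|\mu^2+|\Delta|+|\Delta\mu|\big)\quad\text{and}\quad\Big(\sum g\mu\mu'\Big)^2$$
*are small. The same holds with $A$ and $A'$ exchanged.*

**Proof.** For the first claim we may take $g\ge0$. By Lemma 3, $\sum g^2(\mu^2-a)$ is centered. So $\|g\mu\|_2=\tilde O(1)$ outside an event of probability $\tilde O(\kappa)$, and likewise for $\|g\mu'\|_2$.

(i) We have the identity
$$\Delta^2+n=[(\mu''-\mu)^2+a-a'']+[(\mu''-\mu')^2+a'-a'']-[\mu''^2-a'']+[2\mu\mu'].$$
Summed against $g$, each bracket is centered by Lemma 3, with the following choices.

| Bracket | $H$ | $D$ | $D'$ |
|---|---|---|---|
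| 1 | $\sum g[(z-\mu)^2-1+a]$ | $A$ | $A'$ |
| 2 | $\sum g[(z-\mu')^2-1+a']$ | $A'$ | $A$ |
| 3 | $\sum g(z^2-1)$ | $\emptyset$ | $A\cup A'$ |
| 4 | $2\sum g\mu z$ | $\emptyset$ | $A'$ |

The left side is nonnegative, so $\sum g(\Delta^2+aa')$ is small.

(ii) The variable $\sum ga'(\mu^2-a)$ is centered, by Lemma 3 with $H=\sum ga'(z^2-1)$, $D=\emptyset$ and $D'=A$. By (i), $\sum ga'\mu^2$ is small.

(iii) We have $a'\mu=(1-a)\mu'-(\mu''-\mu)+aa'\mu''$. Sum this against $g\operatorname{sign}(\mu)$. The first two terms are centered, by Lemma 3 with linear $H$ and $D'=A'$, taking $D=\emptyset$ and $D=A$ respectively. The third is small, since $aa'|\mu''|\le2aa'+a'\mu^2+a\mu'^2$. So $\sum ga'|\mu|$ is small.

(iv) As in (ii), $\sum g|\mu'|(\mu^2-a)$ is centered. By the exchanged form of (iii), $\sum g|\mu'|\mu^2$ is small. The remaining terms follow from (6) and $|\Delta\mu|\le a'\mu^2+a|\mu'|+|\mu'|\mu^2$.

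For the second claim, take $H=(\sum g\mu'z)^2-\|g\mu'\|_2^2$, $D=\emptyset$ and $D'=A$. Then $(\sum g\mu\mu')^2-\sum g^2a\mu'^2$ is centered, and the subtracted term is small by (ii). ∎

### B.3 Additivity

Fix $M\subseteq[m]$ and let $(\mu,a)=(\mu_M,a_M)$. Under $q_M$, write $z=\mu+\sqrt{1-a}\,\xi$ with $\xi$ standard normal. Then
$$Y_u:=\log\ell_0(z;u)-B_M(u,x_M)=\sum\big[b\xi-\tfrac12h(\xi^2-1)-\psi(b,h)\big],\tag{7}$$
where
$$b=\sqrt{1-a}\,(\eta_0-\lambda_0\mu),\qquad h=(1-a)\lambda_0,\qquad\psi(b,h)=\frac{b^2}{2(1+h)}+\frac{h-\log(1+h)}2 .$$
For $M=\emptyset$ we have $(b,h)=(\eta_0,\lambda_0)$. Define
$$g=\max_u(|\eta_0|+\lambda_0),\qquad d=\max_u\big(a|\eta_0|+\lambda_0|\mu|+\lambda_0a\big),\qquad\omega=\sum(g+d)d .$$
Then $\|g\|_2=O(\kappa^\vartheta)$ and $|b-\eta_0|+|h-\lambda_0|\le d$. Consequently $\sum|\psi(b,h)-\psi(\eta_0,\lambda_0)|\le C\omega$.

**Lemma 5.** *We have $\omega=o_P(\kappa)$. For each $u$, we have $B_M=\sum_{j\in M}B_{\{j\}}+o_P(\kappa)$.*

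**Proof.** For small $\kappa$ we have $|\eta_0|\le2|\mu_0|$ and $\lambda_0\le2a_0$. Also $d^2\le3g\max_u(a|\eta_0|+\lambda_0\mu^2+\lambda_0a)$. Apply Lemma 4 to $M$ and $\{0\}$. Its conclusion holds for each fixed $u$, because $\nu(u)>0$. Thus $\omega$ is at most $\|g\|_2$ times a small variable, and so $\omega=o_P(\kappa)$.

Take expectations in (7) and subtract the case $M=\emptyset$. This gives
$$B_M=\sum\big[\eta_0\mu_M-\tfrac12\lambda_0(\mu_M^2-a_M)\big]+o_P(\kappa).$$
For disjoint $A,A'\subseteq[m]$, in the notation of (6), we obtain
$$B_{A\cup A'}-B_A-B_{A'}=\sum\big[\eta_0\Delta-\tfrac12\lambda_0\big(\Delta^2+2\Delta(\mu+\mu')+n\big)\big]-\sum\lambda_0\mu\mu'+o_P(\kappa).$$
The first sum is $o_P(\kappa)$ by Lemmas 2 and 4.

For the second, let $v=\sum_u\nu(u)(\mu_0(u)^2-a_0(u))$. Lemma 3 with $H=\sum v(z^2-1)/\|v\|_2$, $D=\emptyset$ and $D'=\{0\}$ gives $\|v\|_2=\tilde O(\kappa)$. Since $\nu(u)a_0(u)\le\sum_{u'}\mu_0(u')^2+|v|$, we can split $\lambda_0(u)=\lambda'+\lambda''$ with
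$$0\le\lambda'\le C\sum_{u'}\mu_0(u')^2,\qquad\|\lambda''\|_2=\tilde O(\kappa).$$
The contribution of $\lambda'$ is at most $C\sum_{u'}\sum\mu_0(u')^2(\mu^2+\mu'^2)$. This is $o_P(\kappa)$ by part (iv) of the proof of Lemma 4, with block 0 as the primed block and weights $|\mu_0(u')|$. By the second claim of Lemma 4, the contribution of $\lambda''$ is $\tilde O(\kappa)\cdot o_P(\kappa^{1/3})$. Induction on $|M|$ finishes the proof. ∎

## Appendix C: The Lower Bound in Theorem 2(1)

Under $P_{0M}q_{0M}$, let $R_M$ be the law of $(x_M,z)$, and let $\rho_M$ be the conditional law of $u$ given $(x_M,z)$. Then
$$\rho_M(u)\propto P(u|x_M)\,\ell_0(z;u)\,e^{-B_M(u,x_M)}.\tag{8}$$
The chain rule gives $G_M\ge\mathbb E_{R_M}\mathrm{KL}(\rho_M\|r)$. By Pinsker's inequality, $V_M=(\rho_M-r)/\kappa$ is bounded in $L^2(R_M)$.

We work under $\Pi=\Pi_{[m]}$. By Lemma 2, its $(x_M,z)$-marginal is within $O(\kappa)$ of both $R_M$ and $\Pi_M$. So each $V_M$ is tight, $\rho_M\to\nu$ in probability, and
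$$\mathrm{KL}(\rho_M\|r)=\tfrac12\kappa^2\|V_M\|_\nu^2+o_P(\kappa^2).\tag{9}$$

Let $\Omega=\operatorname{diag}(\nu)-\nu\nu^\top$, which annihilates constant vectors. Since $\rho_M-\rho_{M'}=O_P(\kappa)$, we have $\rho_M-\rho_{M'}=\Omega(\log\rho_M-\log\rho_{M'})+o_P(\kappa)$. Insert (8). The factor $\ell_0$ cancels, and Lemma 5 gives
$$V_M=c_M-\sum_{j\in M}\beta_j-f+o_P(1),\qquad\beta_j=\Omega B_{\{j\}}(\cdot,x_j)/\kappa,\tag{10}$$
for one random vector $f$ that does not depend on $M$. Comparing $M=\{i,j\}$ with $M=\{i\}$ shows that each $\beta_j$ is tight. Hence $f$ is tight.

Pass to any subsequence along which $(x,(c_M(x))_M,(\beta_j)_j,f)$ converges in law, and use the same symbols for the limit. In the limit the pairs $(x_j,\beta_j)$ are independent, and (10) holds with no remainder. Truncation, (9) and Fatou's lemma give
$$\liminf G/\kappa^2\ge\tfrac12\sum_Mw_M\,\mathbb E\|V_M\|_\nu^2 .$$
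In particular, the limits $V_M$, $\beta_j$ and $f$ are square integrable.

Define
$$V_M^*=\sum_{|S|\ge2}(1_{S\subseteq M}-\pi_S)\,c^S .$$
Then $\sum_Mw_MV_M^*=0$ and $\frac12\sum_Mw_M\mathbb E\|V_M^*\|_\nu^2=\Gamma$. Moreover,
$$V_M-V_M^*=\sum_{j\in M}(c^{\{j\}}-\beta_j)+\Big(\sum_{|S|\ge2}\pi_Sc^S-f\Big).$$
The first term is orthogonal to $V_M^*$, because $\mathbb E[c^S|x_j,\beta_j]=0$ for $|S|\ge2$. The second does not depend on $M$. The weighted cross terms therefore vanish, and
$$\liminf G/\kappa^2\ge\Gamma+\tfrac12\sum_Mw_M\,\mathbb E\|V_M-V_M^*\|_\nu^2 .$$
This proves the lower bound. Since the subsequence was arbitrary, it also proves that
$$G\le\Gamma\kappa^2+o(\kappa^2)\quad\Longrightarrow\quad V_M=V_M^*(x)+o_P(1)\ \text{ under }\Pi.\tag{11}$$

## Appendix D: The Upper Bound in Theorem 2(1)

We need exact experts whose posterior means encode the main effects linearly. We build them by Skorokhod embedding, in the spirit of [13].

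**Lemma 6.** *Fix a partition of the space of $x_j$ into finitely many cells of positive probability. Let $h$ be a mean-zero vector-valued function of the cell, and let $\delta>0$. There is a coupling of $x_j$ with a finite-dimensional standard Gaussian $z_j$ such that:*

1. *given $x_j$, the vector $z_j$ is a diagonal Gaussian with mean $\mu_j$ and variances in $(0,1]$;*
2. *$\mathbb E\|W_j\mu_j-h\|^2\le\delta$ for some linear map $W_j$ into the span of the values of $h$;*
3. *the cell of $x_j$ equals a function of $z_j$ with probability at least $1-\delta$.*

**Proof.** Number the cells $1,\dots,n$, and let $J$ be the random cell. For $k<n$, put $p_k=\Pr(J=k\mid J\ge k)$ and $v_k=h(k)-\mathbb E[h\mid J>k]$. The martingale decomposition of $h$ is
$$h(J)=\sum_{k<n}1_{J\ge k}\,(1_{J=k}-p_k)\,v_k .$$
Give each stage $k<n$ its own $L^2$ coordinates of $z_j$. Let $o=\sqrt{1-\varepsilon}\,z_j+\sqrt\varepsilon\,\xi$, with $\xi$ an independent standard Gaussian.

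At stage $k$, read that stage's coordinates of $o$ one at a time. Stop when $L^{-1/2}$ times their sum leaves $(-p_k,1-p_k)$, or when the coordinates run out. After an exit through the top, output $k$ and halt. Otherwise move to the next stage, and output $n$ if none is left.

Given the transcript, the coordinates of $z_j$ are independent. A coordinate $l$ that was read has law $\mathcal N(\sqrt{1-\varepsilon}\,o_l,\varepsilon)$, and the others are standard normal. Let $W_j$ send each basis vector of stage $k$ to $L^{-1/2}v_k$.

As $L\to\infty$, the top exit probability tends to $p_k$, the chance of running out tends to 0, and the overshoot tends to 0 in $L^2$. So the law of the output tends to that of $J$, and $W_j\mu_j-\sqrt{1-\varepsilon}\,h(\text{output})\to0$ in $L^2$. For fixed $L$ and $\varepsilon\to0$, running the same procedure on $z_j$ gives the same output with probability tending to one.

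Finally, $P_j$ is atomless. We can therefore realize the transcript as a measurable function of $x_j$ whose output equals $J$ with probability tending to one. Given $x_j$, draw $z_j$ from its conditional law given that transcript. ∎

Fix $\delta>0$. Apply Lemma 6 to each modality with a fine partition and $h=\mathbb E[c^{\{j\}}\mid\text{cell}]$. Let $z=(z_1,\dots,z_m)$ and $Wz=\sum_jW_jz_j$. Use the conditional law of $z_j$ given $x_j$ as the expert, trivial on the other coordinates. Use the conditional law of $x_j$ given $z_j$ as the decoder. Then $Q_M=\Pi_M$ for all $M\subseteq[m]$.

With fine enough partitions and small enough errors in Lemma 6, we have $\mathbb E\|W_j\mu_j-c^{\{j\}}\|_\nu^2\le\delta$. There is also a bounded vector $f(z)$, with entries summing to zero, such that $\mathbb E\|f(z)-\sum_{|S|\ge2}\pi_Sc^S\|_\nu^2\le\delta$. For block 0, set
$$\lambda_0=0,\qquad\eta_0(u)^\top z=\kappa\frac{(Wz)(u)}{\nu(u)},\qquad r(u|z)\propto\nu(u)\exp\Big(\kappa\frac{(Wz+f(z))(u)}{\nu(u)}\Big).$$
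Relative to $\nu\otimes\Pi_M$, the laws $P_{0M}q_{0M}$ and $Q_{0M}$ have first-order densities
$$1+\kappa\,(c_M+Wz-W\mu_M)/\nu\qquad\text{and}\qquad1+\kappa\,(Wz+f)/\nu .$$
The vectors $Wz$ and $W\mu_M$ have all exponential moments, so for fixed $\delta$ Taylor's theorem gives
$$G_M=\tfrac12\kappa^2\,\mathbb E\|c_M-W\mu_M-f\|_\nu^2+O(\kappa^3).$$
As $\delta\to0$, the vector inside the norm tends to $V_M^*$ in $L^2$. Hence $\limsup G^*/\kappa^2\le\Gamma$. ∎

## Appendix E: Proof of Theorem 2(2)

By part 1, the conclusion of (11) holds. We split the estimate as
$$\widehat{\mathrm{ITE}}(x,M)=\mathbb E_{q_M}\Phi(\rho_M)+\kappa\,\mathbb E_{q_M}X,\qquad X=\frac{F(z)-\Phi(\rho_M)}\kappa .$$

**The first term.** Let $\Psi=\Phi\circ\mathrm{softmax}$. It is a difference of two softmax averages of $y$, so its first and second derivatives are bounded. By (7) and (8), $\Phi(\rho_M)=\Psi(\log P(\cdot|x_M)+Y)$.

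Let $Y^0$ be the vector (7) for $M=\emptyset$, whose law does not depend on $x$. The $\psi$ terms of $Y$ and $Y^0$ differ by at most $C\omega$. Replace the remaining summands of $Y$ by those of $Y^0$ one latent coordinate at a time, as in Lindeberg's method, using the same $\xi$. These summands are independent with mean zero, so the first-order term of each replacement vanishes. Coordinate $l$ therefore changes the expectation by at most $C(g_l+d_l)d_l$. The total change is $O(\omega)=o_P(\kappa)$.

Put $\alpha_\kappa=\mathbb E\Psi(\log\nu+Y^0)$. Since $Y^0\to0$ in probability, we have $\alpha_\kappa\to\Phi(\nu)$. Expanding $\log P(\cdot|x_M)=\log\nu+\kappa c_M/\nu+O(\kappa^2)$ gives
$$\mathbb E_{q_M}\Phi(\rho_M)=\alpha_\kappa+\kappa\,\Phi'(\nu)c_M+o_P(\kappa).\tag{12}$$

**The second term.** Let $\mathcal T=\{\max_u|Y_u|\le1\}$. By (7) and Lemma 5, $\|Y_u\|_{L^2(q_M)}=O_P(\kappa^\vartheta)$. The tail bound gives $q_M(\mathcal T^c)=o_P(\kappa)$. Since $F$ and $\Phi$ are bounded, we may replace $X$ by $X1_{\mathcal T}$.

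On $\mathcal T$ the entries of $\rho_M$ are bounded below, so $|X|\le C\|V_M\|_\nu$. Also $dR_M/d\Pi_M=\sum_uP(u|x_M)e^{Y_u}\ge e^{-1}$ on $\mathcal T$. Hence $X1_{\mathcal T}$ is bounded in $L^2(\Pi_M)$. Clipping it at a level $L$ changes it by $O(1/L)$ in $L^1(\Pi_M)$.

By (11), $X1_{\mathcal T}=-\Phi'(\nu)V_M^*(x)+o_P(1)$ under $\Pi$. The limit is bounded, so for large $L$ the clipped variable converges to it in $L^1(\Pi)$. Now condition on $x_M$. By Lemma 2, the conditional law of $z$ under $\Pi$ is within $O(\kappa)$ of $q_M$ in mean total variation. Letting $\kappa\to0$ and then $L\to\infty$ gives
$$\mathbb E_{q_M}X=-\Phi'(\nu)\,\mathbb E[V_M^*\mid x_M]+o_P(1)=-\sum_{S\subseteq M,\ |S|\ge2}(1-\pi_S)\,\tau^S+o_P(1).$$
Adding $\kappa$ times this to (12) proves (3). ∎
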